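# Tight Bounds on the Number of Price Scenarios in Robust One-way Trading with Fixed Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how far the adversary's strategy space can be reduced in robust one-way trading with a fixed cost $c$ per transaction. Wang, Lan, Cui and Zhou (2023) use such a reduction to bound the minimax regret from below. For prices in $[0,1]$, we determine how many price paths must be kept for the bound to be accurate to within $\varepsilon$. Without fixed costs, $O(1/\varepsilon)$ paths suffice. With them, the worst case over $c$ and the horizon $T$ is $2^{\Theta(1/\varepsilon)}$. For given $0<c<3/2-\sqrt2$ and $T\ge 9/\sqrt c$, the number is $\Theta(\varepsilon^{-(n-1)/2})$ as $\varepsilon\to0$, where $n=\Theta(c^{-1/2})$ counts the reservation prices of an optimal policy. In the same regime, a uniform grid of $F$ prices has error $\Theta(1/F)$, while the best choice of $F$ prices has error $\Theta(1/F^2)$. Finally, every set of paths in $[0,1]^T$, whatever the horizon and the cost, contains $2^{O(1/\varepsilon^2)}$ paths that preserve its minimax regret to within $\varepsilon$. An example shows that the order of this exponent is optimal.

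*Keywords:* Robust optimization; One-way trading; Fixed cost; Minimax regret; Scenario reduction

## 1. Introduction

In one-way trading, a given stock must be sold before a deadline at prices revealed one at a time. A trader without a reliable price distribution may minimize the worst-case regret, also called the competitive difference (CD). A fixed cost per transaction makes this problem discontinuous. Wang et al. (2023) therefore bracket its value. They restrict the trader to prepaid opportunities for an upper bound. For a lower bound, they restrict the adversary to paths that rise along a uniform price grid and then crash. They propose this reduction of strategy spaces as a general method for multi-period robust problems.

This paper determines the limits of the lower-bound half of that method. We allow any reduction of the adversary to a set of price paths, or *scenarios*, and ask how small the set can be if the minimal CD is to fall by less than $\varepsilon$. Prices are normalized to $[0,1]$ throughout.

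In the model of Wang et al. (2023), fixed costs raise the worst-case answer from $\Theta(1/\varepsilon)$ to $2^{\Theta(1/\varepsilon)}$. Their grid paths, with repeated prices removed, already attain this order, so no choice of scenarios improves the worst-case exponent by more than a constant factor. For a given cost $0<c<3/2-\sqrt2$ and horizon $T\ge9/\sqrt c$, their grid can be improved. Moving its $F$ points reduces the error from order $1/F$ to order $1/F^2$, and no further. In this regime we also find the exact polynomial order of the number of scenarios.

Our second contribution concerns the method beyond their model. They suggest studying price ranges that depend on earlier prices, where the reduction to rising and crashing paths is no longer available. We show that a small adversary always exists. For any set of paths and any fixed cost, $2^{O(1/\varepsilon^2)}$ scenarios suffice, independently of the horizon. We also construct a set that needs $2^{\Omega(1/\varepsilon^2)}$.

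Section 2 reviews related work and Section 3 gives the model. Section 4 develops preliminary results, Section 5 presents the bounds, and Section 6 concludes. All proofs are in the appendices.

## 2. Literature Review

El-Yaniv et al. (2001) introduce threat-based policies for one-way trading, which sell just enough to withstand a permanent crash. Lorenz et al. (2009) use sequences of reservation prices for $k$-search. The ladders in Section 4 adapt these two ideas to fixed costs.

Without transaction costs, Wang et al. (2016) show that the minimal CD over $T$ periods is $(1-1/T)^T$. The same constant appears in the prophet inequality of Hill and Kertz (1983), whose extremal martingale we use in Lemma 2. Wang and Lan (2022) limit the number of transactions and derive heuristics for fixed costs. The closest work is Wang et al. (2023). They compute a lower bound in $O(TEF)$ time with $E$ volume intervals and $F$ price intervals, and assess it numerically. They do not establish its convergence rate or compare it with other reductions of the adversary.

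Finite scenario sets are a standard source of lower bounds in robust optimization (Hadjiyiannis et al. (2011), Zeng and Zhao (2013)). For multi-stage problems, Maggioni et al. (2025) study violation probabilities and convergence under random sampling. We study the error in value under the best possible selection. In stochastic optimal stopping, Chen and Goldberg (2018) obtain approximations whose nesting depth is independent of the horizon and whose sample size is polynomial in it. Their setting has a given probability law and no fixed costs.

Two further ideas are borrowed. The proof of Theorem 2 uses the halving algorithm (see Littlestone (1988)). One step in the proof of Theorem 4 uses a quadratic potential of the kind familiar from drift-plus-penalty control (Neely (2010)).

## 3. Problem Description and The Model

### 3.1. Problem Description

One divisible unit must be sold in $T$ periods. The price path $\mathbf p=(p_1,\dots,p_T)$ belongs to a known nonempty set $\Omega\subseteq[0,1]^T$. As in Wang et al. (2023), policies are deterministic. A policy $\mathcal A$ chooses volumes $k_t(p_1,\dots,p_t)\ge0$ that sum to one on every path of $\Omega$. Each transaction costs $c\ge0$. The offline trader sells once, at the highest price, so the minimal CD is

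$$
D(\Omega,c)=\inf_{\mathcal A}\ \sup_{\mathbf p\in\Omega}\Big\{\max_t p_t-c-\sum_{t=1}^T\big(p_tk_t-c\,1_{\{k_t>0\}}\big)\Big\}.
$$

Problem FC of Wang et al. (2023) is the case $\Omega=[0,1]^T$. Its value is denoted by $D^{FC}$.

### 3.2. The Model

Every nonempty $\Omega'\subseteq\Omega$ gives a lower bound $D(\Omega',c)\le D(\Omega,c)$. We call $\Omega'$ an *$\varepsilon$-certificate* if

$$
D(\Omega',c)>D(\Omega,c)-\varepsilon .
$$

The trader's volumes remain continuous, and the adversary may adapt to them within $\Omega'$. Table 1 lists the quantities we study.

Table 1: Notation

| Symbol | Description |
|---|---|
| $S(\Omega,c,\varepsilon)$ | Least number of paths in an $\varepsilon$-certificate. |
| $S^{FC}(T,c,\varepsilon)$ | The same number for problem FC. |
| $P^{FC}(T,c,\varepsilon)$ | Least number of distinct prices in an $\varepsilon$-certificate for problem FC. |
| $c_0$ | The constant $3/2-\sqrt2\approx0.086$. |

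## 4. Preliminary Analysis of Problem FC

We first quantify the reduction of Wang et al. (2023). Let $\Lambda_F$ consist of the paths that increase strictly within $\{1/F,2/F,\dots,1\}$ for $j$ periods, where $0\le j\le T$, and equal zero afterwards.

**Lemma 1.** *For all $T$, $c\ge0$ and $F\ge1$, we have $D(\Lambda_F,c)\ge D^{FC}-1/F$ and $|\Lambda_F|=\sum_{j\le T}\binom Fj\le2^F$.*

Without fixed costs, far fewer paths are needed. The next lemma is a short consequence of the known frictionless solution and serves as a benchmark.

**Lemma 2.** *If $c=0$ and $1\le s\le T$, the best lower bound given by $s$ scenarios is $(1-1/s)^s$. Hence $T$ scenarios give the exact value, and $\sup_T S^{FC}(T,0,\varepsilon)\sim1/(2e\varepsilon)$ as $\varepsilon\to0$.*

For the rest of this section, let $0<c<c_0$. A *ladder* with $r$ rungs is a sequence $1/3\le x_1\le\dots\le x_r\le1$. We set $x_{r+1}=1$ and define

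$$
v_i(x)=\frac{x_{i+1}-x_i+c}{x_i}\quad(i<r),\qquad v_r(x)=\frac{1-x_r}{x_r},\qquad V(x)=\sum_{i=1}^r v_i(x).
$$

For $i<r$, selling $v_i$ at price $x_i$ pays the fixed cost and covers a further rise of the offline benchmark to $x_{i+1}$. We have

$$
v_i(x)\ge\ln(x_{i+1}/x_i),\qquad V(x)\ge\ln(1/x_1)+(r-1)c. \tag{1}
$$

By (1) and compactness, $d=\min\{x_1:V(x)\le1\}$ exists. Call a ladder *optimal* if $x_1=d$ and $V(x)\le1$. Let $n=n(c)$ be the largest number of rungs in an optimal ladder.

**Lemma 3.** *We have $1/e\le d<1/2$ and $\ln(1/d)\ge1-3\sqrt c$. Every optimal ladder $y$ with $r$ rungs has $V(y)=1$, is a stationary point of $V$ in $(y_2,\dots,y_r)$, and satisfies*

$$
\frac{y_{i+1}}{y_i}\ge1+\sqrt c\quad(1\le i\le r),\qquad \max\Big\{2,\frac1{4\sqrt c}\Big\}\le r\le\frac1{\sqrt c}.
$$

When the price overshoots a rung, the trader raises the required revenue with less stock. Let $\pi_i(\mathbf p)$ be the first price of $\mathbf p$ that exceeds $x_i$, or $\infty$ if there is none.

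**Lemma 4.** *If a ladder $x$ satisfies $\sum_i v_i(x)\,x_i/\pi_i(\mathbf p)\le1$ for all $\mathbf p\in\Omega'$, then $D(\Omega',c)\le x_1$. In particular, $D^{FC}\le d$.*

The adversary should therefore overshoot as little as possible. It needs high precision only near the optimal rungs, because the trader loses quadratically by moving away from them.

**Lemma 5.** *Let $T\ge9/\sqrt c$ and $0<\varepsilon\le1/30$. There is a set $\Omega'$ of $O(\varepsilon^{-(n-1)/2})$ paths, using $O(\varepsilon^{-1/2})$ distinct prices, with $D(\Omega',c)\ge d-\varepsilon$. The implied constants depend only on $c$. In particular, $D^{FC}=d$.*

## 5. The Upper and Lower Bounds

### 5.1. Lower bound

Suppose the trader shifts the rungs of an optimal ladder by small independent random amounts. The cost is of second order. A given path is unlikely to come just above many of the shifted rungs, and each overshoot brings a first-order saving. If there are few paths, one shifted ladder saves on all of them.

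**Theorem 1.** *Let $0<c<c_0$ and $T\ge9/\sqrt c$. For every integer $1\le h\le n-1$ and every $0<\varepsilon\le hc/160$,*

$$
S^{FC}(T,c,\varepsilon)\ \ge\ \left(\frac{h(n-h)}{154\,T}\sqrt{\frac{c}{n\varepsilon}}\right)^{n-h}.
$$

*For $0<\varepsilon\le c/160$, we also have $P^{FC}(T,c,\varepsilon)\ge\frac1{57}\sqrt{c/(n\varepsilon)}$.*

Thus no finite set of scenarios is exact in this regime, in contrast to Lemma 2. Taking $h$ near $n/2$ gives an exponential bound, and the same ladders determine the error of a uniform grid.

**Corollary 1.**

*(a) There is an absolute constant $\alpha>0$ such that, for $T\ge31$, $c=81/T^2$ and $0<\varepsilon\le\alpha/T$,*

$$
\Big(\frac{\alpha}{T\varepsilon}\Big)^{T/144}\le S^{FC}(T,c,\varepsilon)\le\Big(\frac{6}{T\varepsilon}\Big)^{T}.
$$

*(b) Fix $0<c<c_0$ and $T\ge9/\sqrt c$. For all sufficiently large $F$,*

$$
\frac{\sqrt c}{80F}\le D^{FC}-D\big(\{0,1/F,\dots,1\}^T,c\big)\le\frac1F .
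$$

Other price dynamics can require many more scenarios, even without fixed costs. In the next example the price follows a walk with small steps. Any small set of scenarios makes the walk predictable enough for the trader to gain by timing his sales.

**Theorem 2.** *For every integer $m\ge1$ there is a finite set $\Omega\subseteq[0,1]^{m^2+2}$ such that every nonempty $\Omega'\subseteq\Omega$ with $|\Omega'|\le2^{m^2/8}$ satisfies*

$$
D(\Omega',0)\le D(\Omega,0)-\frac1{1024\,m}.
$$

A fixed cost raises each regret by between $0$ and $(T-1)c$. At least half of this gap therefore remains when $0<c\le1/(4096m^3)$.

### 5.2. Upper bound

For problem FC, the constructions of Section 4 match the lower bounds.

**Theorem 3.**

*(a) For all $T$, $c\ge0$ and $\varepsilon>0$, we have $S^{FC}(T,c,\varepsilon)\le2^{1+1/\varepsilon}$. As $\varepsilon\to0$,*

$$
\sup_{T,c}S^{FC}(T,c,\varepsilon)=2^{\Theta(1/\varepsilon)}.
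$$

*(b) Fix $0<c<c_0$ and $T\ge9/\sqrt c$. As $\varepsilon\to0$,*

$$
S^{FC}(T,c,\varepsilon)=\Theta\big(\varepsilon^{-(n-1)/2}\big),\qquad P^{FC}(T,c,\varepsilon)=\Theta\big(\varepsilon^{-1/2}\big).
$$

Part (b) says that the best lower bound using $F$ prices has error $\Theta(1/F^2)$. By Corollary 1(b), the uniform grid of Wang et al. (2023) has error $\Theta(1/F)$ even with continuous volumes.

For a general set of paths, we first replace the trader by one whose sales have a short description that omits their dates. We then show that the adversary needs only a few paths for each description.

**Theorem 4.** *For every $T$, every nonempty $\Omega\subseteq[0,1]^T$, every $c\ge0$ and every $0<\varepsilon\le1$,*

$$
S(\Omega,c,\varepsilon)\le2^{80/\varepsilon^2}.
$$

*If $c>0$, then also $S(\Omega,c,\varepsilon)\le(6/\varepsilon)^{3+3/c}$. As $\varepsilon\to0$,*

$$
\sup_{T,\Omega,c}S(\Omega,c,\varepsilon)=2^{\Theta(1/\varepsilon^2)}.
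$$

The theorem requires no convexity, compactness or Markov property. After normalization it covers daily price limits, with the error measured relative to the overall price range. Table 2 collects the results.

Table 2: Number of scenarios needed as $\varepsilon\to0$

| Setting | Number of scenarios |
|---|---|
| Problem FC, $c=0$, worst $T$ | $\Theta(1/\varepsilon)$ |
| Problem FC, given $0<c<c_0$ and $T\ge9/\sqrt c$ | $\Theta(\varepsilon^{-(n(c)-1)/2})$ |
| Problem FC, worst $c$ and $T$ | $2^{\Theta(1/\varepsilon)}$ |
| Worst $\Omega$, $c$ and $T$ | $2^{\Theta(1/\varepsilon^2)}$ |

## 6. Conclusions and Extensions

For bounded prices, reducing the adversary's strategy space always works, with a number of scenarios that does not grow with the horizon. Its worst-case convergence is slow. With $s$ optimally chosen scenarios, the worst-case error is $\Theta(1/\log s)$ for problem FC and $\Theta(1/\sqrt{\log s})$ for general price dynamics. These limits apply to every method whose lower bound is the value of the game on an explicit list of paths. They do not bound the running time of dynamic programming, which handles exponentially many paths implicitly.

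The constants are not optimized, and the exponential lower bounds take effect only for very small $\varepsilon$. Three questions remain open. The first is the exponent in Theorem 3(b) when $T<9/\sqrt c$. The second is whether the certificates of Theorem 4 can be found efficiently for useful classes of price dynamics. The third is how many scenarios simple daily price limits require, since the example in Theorem 2 depends on the whole price history.

## Appendix A. Proof of Lemma 1

Let $\mathcal A$ be a policy on $\Lambda_F$. Given any path, round its prices down to multiples of $1/F$. Show $\mathcal A$ only those rounded prices that are positive and exceed all earlier ones. Copy its sales before period $T$, and sell the remaining stock in period $T$. Let $\mathbf p'\in\Lambda_F$ consist of the prices shown, followed by zeros.

The copied sales take place at prices at least as high as on $\mathbf p'$. If stock $q>0$ remains for period $T$, the new policy earns $p_Tq-c$ from it. On $\mathbf p'$, policy $\mathcal A$ sells this stock at prices at most $p_T$ and pays at least one fixed cost. The new profit is therefore no smaller, while the highest price exceeds that of $\mathbf p'$ by at most $1/F$. Hence $D^{FC}\le D(\Lambda_F,c)+1/F$. The count follows because a path of $\Lambda_F$ is determined by its set of positive prices. ∎

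## Appendix B. Proof of Lemma 2

Let $|\Omega'|\le s$, and let $G$ be the set of maxima of its paths. Run an optimal $s$-period policy on those prices that lie in $G$ and exceed all earlier prices, and sell any remainder in period $T$. At most $s$ prices are shown, and they include the maximum of the path. Padding them with zeros and using the value of Wang et al. (2016) gives $D(\Omega',0)\le(1-1/s)^s$.

For the converse we may take $s\ge2$. Put $z_i=(1-1/s)^{s-i}$. Start the price at $z_1$, and move it from $z_i$ to $z_{i+1}$ with probability $1-1/s$ and to $0$ otherwise. The prices $0$ and $z_s=1$ are absorbing. This martingale has $s$ paths, and every policy has expected revenue $z_1$. The expected regret is

$$
\sum_{i<s}\frac{z_1}{z_{i+1}}(z_{i+1}-z_i)=(1-1/s)^s .
$$

The last claim follows from $1/e-(1-1/s)^s\sim1/(2es)$. ∎

## Appendix C. Proof of Lemma 3

By (1), $d\ge1/e$. The ladder $(1/2,1/\sqrt2)$ has $V=2\sqrt2-2+2c<1$, so $d<1/2$. A single rung requires $x_1\ge1/2$, so optimal ladders have $r\ge2$.

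Put $\lambda=1-3\sqrt c\in(0,1)$ and $N=\lceil1/(2\sqrt c)\rceil$. Consider the ladder $x_i=e^{-\lambda(N-i+1)/N}$, $1\le i\le N$. Since $e^u\le1+u+(e-2)u^2$ on $[0,1]$,

$$
V(x)\le N(e^{\lambda/N}-1)+(N-1)ec\le\lambda+\big(2(e-2)+e/2\big)\sqrt c<1 .
$$

Thus $d\le e^{-\lambda}$.

Every ladder with first rung $d$ has $V\ge1$, since otherwise that rung could be lowered. An optimal ladder $y$ therefore has $V(y)=1$ and minimizes $V$ among ladders with first rung $d$.

Let $a$ be a rung, and let $b$ be the next rung, or $1$ if $a$ is the top rung. Inserting a rung $z\in[a,b]$ changes $V$ by

$$
\frac{c\zeta-(b-z)(z-a)}{az},
$$

where $\zeta=z$ if $z$ becomes the top rung and $\zeta=a$ otherwise. Inserting a midpoint into $y$ cannot reduce $V$, so all $r$ gaps $y_{i+1}-y_i$ are at most $2\sqrt c$. They sum to $1-d>1/2$, which gives $r\ge1/(4\sqrt c)$. Deleting $y_i$ cannot reduce $V$ either, so

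$$
(y_{i+1}-y_i)(y_i-y_{i-1})\ge c\,y_{i-1}\qquad(2\le i\le r). \tag{C.1}
$$

All gaps are thus positive, and $y$ is stationary in $(y_2,\dots,y_r)$. Write

$$
V(x)+r=\sum_{i<r}\Big(\frac{x_{i+1}}{x_i}+\frac c{x_i}\Big)+\frac1{x_r}. \tag{C.2}
$$

Stationarity gives $y_i/y_{i-1}=1+v_i(y)$ for $2\le i\le r$. The left side of (C.1) is then at most $y_iy_{i-1}v_i^2$, so $v_i\ge\sqrt c$ for $i\ge2$. Together with $1/y_r=1+v_r$, this proves the ratio bounds. Finally $v_1\ge y_2/y_1-1=v_2$, so $1=V(y)\ge r\sqrt c$. ∎

## Appendix D. Proof of Lemma 4

When the price first exceeds $x_i$, sell $v_ix_i/\pi_i$. Combine sales that fall in the same period. Sell all remaining stock when the top rung is exceeded, or in period $T$. The hypothesis makes this policy feasible.

Suppose exactly $j<r$ rungs are exceeded. The highest price is at most $x_{j+1}$, the revenue is at least $x_{j+1}-x_1+jc$, and there are at most $j+1$ transactions. If all $r$ rungs are exceeded, the revenue is at least $1-x_1+(r-1)c$ and there are at most $r$ transactions. In both cases the regret is at most $x_1$. An optimal ladder satisfies the hypothesis on every path, so $D^{FC}\le d$. ∎

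## Appendix E. Proof of Lemma 5

Put $m=\lceil4/\sqrt c\rceil$ and $R=d-\varepsilon$. Then $n\le m$, $2m+1\le T$ and $R\ge1/3$. Let $Y$ be the set of all rungs of optimal ladders.

*Step 1: growth of $V$.* We claim that $Y$ is finite, and that there is $\gamma=\gamma(c)>0$ such that every ladder with $r\le m$ rungs and $x_1\le d$ satisfies

$$
V(x)\ge1+\gamma\Big(d-x_1+\max_{i\le r}\operatorname{dist}(x_i,Y)^2\Big),\qquad\text{and}\qquad V(x)\ge1+\gamma\ \text{ if } r>n. \tag{E.1}
$$

For each $r$, these ladders form a compact set on which $V\ge1$, with equality only at optimal ladders. At an optimal ladder $y$, we have $\partial V/\partial x_1<0$, and the other partial derivatives vanish. Fix $x_1=d$ and use the coordinates $s_i=\ln(x_i/y_i)$. By (C.2), the Hessian form at $y$ is at least $\sum_{i<r}(s_{i+1}-s_i)^2$ with $s_1=0$, so it is positive definite.

Near $y$, therefore, $V(x)-1$ is at least a positive multiple of $d-x_1+\|x-y\|^2$. Optimal ladders are thus isolated, and finite in number. Outside small neighborhoods of them, $V-1$ is bounded away from zero. This proves (E.1).

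*Step 2: the scenarios.* Choose a multiple $M$ of $m$ with $3/M<\min\{\gamma,\sqrt c/2\}$, and put $H=\{0,1/M,\dots,1\}$. Form $G$ by adding points to $H$ as follows. For each $y\in Y$ and each integer $j\ge0$ with $2^{j-1}\sqrt\varepsilon\le1$, add a grid on

$$
[y-2^j\sqrt\varepsilon,\ y+2^j\sqrt\varepsilon]\cap[0,1]
$$

that includes the endpoints and has spacing at most $4^{j-1}\varepsilon/M$. This needs at most $8M2^{-j}\varepsilon^{-1/2}+2$ points, so $|G|=O(\varepsilon^{-1/2})$.

For $x\in[1/3,1)$, let $g(x)$ be the least point of $G$ strictly above $x$. Taking the nearest $y\in Y$ and the least $j$ with $|x-y|<2^j\sqrt\varepsilon$ shows that

$$
g(x)-x\le\big(\varepsilon+\operatorname{dist}(x,Y)^2\big)/M. \tag{E.2}
$$

The following set has the stated numbers of paths and prices:

$$
\Omega'=\{g(R)\}\times G^{\,n-1}\times H^{\,2m+1-n}\times\{0\}^{T-2m-1}.
$$

*Step 3: the adversary.* Suppose a policy has regret at most $R$ on $\Omega'$. Let $x_t$ be $R$ plus its net profit before period $t$. After any period $1\le t\le2m$, the path can continue with zeros or with the price $1$. Hence

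$$
x_{t+1}\ge p_t\ \text{ if stock remains},\qquad x_{t+1}\ge1-c\ \text{ otherwise}. \tag{E.3}
$$

In each period $t\le m$, while stock remains and $x_t<1$, offer the least price strictly above $x_t$. Take it from $G$ if $t\le n$ and from $H$ otherwise. By (E.3), each offer forces a sale, so $p_tk_t=x_{t+1}-x_t+c$.

Suppose first that, after some period $r\le m$, the stock is exhausted or $x_{r+1}\ge1$. Take the first such $r$. Then $x=(x_1,\dots,x_r)$ is a ladder, and (E.3) gives $p_tk_t\ge x_tv_t(x)$ for all $t\le r$. Therefore

$$
V(x)\le\max_{t\le r}\frac{p_t}{x_t}\le1+3\max_{t\le r}(p_t-x_t).
$$

If $r\le n$, this contradicts (E.1) and (E.2). If $r>n$, it contradicts (E.1), because $p_t-x_t\le1/M$.

Otherwise stock remains after period $m$, and $z=x_{m+1}<1$. The volume sold so far satisfies

$$
\Big(1+\frac3M\Big)\sum_{t\le m}k_t\ge\sum_{t\le m}\frac{x_{t+1}-x_t+c}{x_t}\ge\ln\frac zR+mc .
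$$

Now offer the multiples $q_1<\dots<q_l=1$ of $1/m$ that exceed $z$, and put $q_0=z$. By (E.3), the gross revenue from the offers $q_1,\dots,q_j$ is at least $q_j-z$. This also holds if the stock runs out, since a fixed cost has then been paid in this phase. Summation by parts shows that the volume sold in this phase is at least

$$
\sum_{j=1}^l\frac{q_j-q_{j-1}}{q_j}\ge\int_z^1\frac{du}{u+1/m}\ge\ln\frac1z-\frac2m .
$$

The total volume is at most one. Using Lemma 3,

$$
1+\frac3M\ge\ln\frac1R+mc-\frac2m\ge1+\frac{\sqrt c}2,
$$

which contradicts the choice of $M$.

Hence $D(\Omega',c)\ge d-\varepsilon$. Letting $\varepsilon\to0$ and applying Lemma 4 gives $D^{FC}=d$. ∎

## Appendix F. Proof of Theorem 1

Let $y$ be an optimal ladder with $n$ rungs, and put

$$
w=\sqrt{\frac{\varepsilon}{2n}},\qquad \delta=\frac{40\varepsilon}{h\sqrt c}.
$$

The hypotheses give $w,\delta\le\sqrt c/4$ and $\varepsilon<1/30$. For $s_2,\dots,s_n\in[0,w]$, define $x_1=d-\varepsilon$ and $x_i=y_ie^{s_i}$.

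By Lemma 3, $\ln(y_{i+1}/y_i)\ge\frac34\sqrt c$. It follows that $x$ is a ladder, that $v_i(x)\ge\sqrt c/2$ by (1), and that the windows $(y_i,y_ie^{w+\delta}]$ are disjoint.

*The cost of the shift.* First keep $x_1=d$. Each term of (C.2) is multiplied by a factor $e^u$, where $u$ is linear in $s$ and $|u|\le w$. We have $e^u\le1+u+u^2$. The linear contributions cancel by stationarity, and the original terms sum to $n+1$. So $V$ rises by at most $(n+1)w^2\le\varepsilon$. Lowering $x_1$ to $d-\varepsilon$ adds $(x_2+c)\varepsilon/(d(d-\varepsilon))\le9\varepsilon$. Thus $V(x)\le1+10\varepsilon$.

*The saving.* Say that a path *hits* rung $i\ge2$ if one of its prices lies in $(x_i,x_ie^\delta]$, and that it *misses* the rung otherwise. At a missed rung, $x_i/\pi_i\le e^{-\delta}\le1-\delta/2$. A path that misses at least $h$ rungs therefore has

$$
\sum_i v_i(x)\frac{x_i}{\pi_i}\le1+10\varepsilon-\frac{h\delta\sqrt c}4=1 .
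$$

Lemmas 4 and 5 now give the following statement.

(F.1) If, for some $s\in[0,w]^{n-1}$, every path of $\Omega'$ misses at least $h$ rungs, then $D(\Omega',c)\le D^{FC}-\varepsilon$.

*Choosing the shift.* Draw the $s_i$ independently and uniformly from $[0,w]$, and fix a path. The events that it hits the different rungs are independent. Each of its $T$ prices lies in at most one window, and hits that rung with probability at most $\delta/w$. The probabilities of these events thus sum to at most $\mu=T\delta/w$.

A path that misses fewer than $h$ rungs hits at least $j=n-h$ of them. This has probability at most $\mu^j/j!\le(e\mu/j)^j$. By (F.1) and the union bound, an $\varepsilon$-certificate has at least $(j/(e\mu))^j$ paths. Since $40\sqrt2\,e<154$, the first claim follows.

For the second claim take $h=1$. If $\Omega'$ uses $P$ distinct prices, the probability that any of its paths hits rung $2$ is at most $P\delta/w$. By (F.1), a certificate needs $P\ge w/\delta\ge\frac1{57}\sqrt{c/(n\varepsilon)}$. ∎

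## Appendix G. Proof of Corollary 1

(a) Here $c<c_0$, $T=9/\sqrt c$ and $n\ge T/36$. Take $\alpha=10^{-9}$ and $h=\lfloor n/2\rfloor$. Then $h\ge n/3$, $n-h\ge n/2$ and $\varepsilon\le hc/160$. The base in Theorem 1 is at least

$$
\frac{9\,n^{3/2}}{924\,T^2\sqrt\varepsilon}\ge\frac1{22176\sqrt{T\varepsilon}}\ge\sqrt{\frac{\alpha}{T\varepsilon}}\ge1,
$$

and the exponent is at least $T/72$. For the upper bound, apply Lemma 1 with $F=\lfloor1/\varepsilon\rfloor+1$. Since $T\le F\le2/\varepsilon$, we have $|\Lambda_F|\le(eF/T)^T\le(6/(T\varepsilon))^T$.

(b) The upper bound follows from Lemma 1. For the lower bound, use (F.1) with $h=1$ and $\varepsilon=\sqrt c/(80F)$. Then $\delta=1/(2F)$ and $w=\Theta(F^{-1/2})$. For $i\ge2$, let $x_i$ be $y_i$ rounded up to the grid. For large $F$ we have $\varepsilon\le c/160$ and $0\le s_i\le3/F\le w$. Since $x_i(e^\delta-1)<1/F$, no grid path hits any rung. ∎

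## Appendix H. Proof of Theorem 2

*The paths.* Put $\ell=m^2$, $\sigma=1/(32m)$ and $\theta=\sigma/(8\ell)$. Number the periods $0,\dots,\ell+1$. The prices $u_0,\dots,u_\ell$ form a walk from $u_0=1/2$. It moves by $\pm\sigma$ until it reaches $1/2\pm1/32$, and then stays constant. Let $\tau$ be its number of nonzero steps and $\bar u$ its maximum. With $\rho_t=3/4-t/(4\ell)$, define

$$
A=\frac12+\sum_{t=0}^{\ell-1}\rho_t(u_{t+1}-u_t),\qquad f=A+\frac18+\theta\tau,\qquad \kappa=\frac{f-\bar u}{u_\ell},\qquad U=\frac{\bar u}{1-\kappa}.
$$

Summation by parts shows that $A$ is a weighted average of $u_0,\dots,u_\ell$. Hence $1/16\le f-\bar u\le33/256$, which gives $0<\kappa<1/3$ and $\bar u<U<1$. The last price is either $0$ or $U$. Let $\Omega$ be the set of all such paths.

*The full game.* Let the two steps be equally likely, and let the last price be $U$ with probability $u_\ell/U$. The price is a martingale, so every policy has expected revenue $1/2$, and $\mathbb EA=1/2$. Given the walk, the expected maximum is

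$$
\bar u+\frac{u_\ell}U(U-\bar u)=\bar u+\kappa u_\ell=f .
$$

Let $\beta$ be the probability that the walk is absorbed by period $\ell$. Then $\mathbb E\tau=\mathbb E(u_\ell-1/2)^2/\sigma^2\ge\beta\ell$, and also $\mathbb E\tau\ge(1-\beta)\ell$. Thus

$$
D(\Omega,0)\ge\frac18+\theta\,\mathbb E\tau\ge\frac18+\frac{\theta\ell}2 .
$$

*The reduced game.* In period $t<\ell$, let $\eta_t\in\{-1,1\}$ be the direction of the next step on a majority of the paths of $\Omega'$ consistent with the history. Choose it arbitrarily after a tie or after absorption. Each wrong prediction of a nonzero step at least halves the number of consistent paths. The number $\nu$ of wrong predictions is therefore at most $\log_2|\Omega'|\le\ell/8$.

Let the trader hold stock $\rho_t+\eta_t/(8\ell)$ after period $t<\ell$, and stock $\kappa$ after period $\ell$. These holdings are nonincreasing and lie in $[0,1]$, so they define a policy. Its cash plus its stock valued at $u_\ell$ equals

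$$
W=A+\theta(\tau-2\nu).
$$

If the last price is $0$, the regret is $\bar u-(W-\kappa u_\ell)=f-W$. If it is $U$, the regret is $U-W-\kappa(U-u_\ell)=f-W$. Hence

$$
D(\Omega',0)\le\frac18+2\theta\cdot\frac\ell8=\frac18+\frac{\theta\ell}4 .
$$

The two bounds differ by $\theta\ell/4=1/(1024m)$. ∎

## Appendix I. Proof of Theorem 3

The upper bound in (a) is Lemma 1 with $F=\lfloor1/\varepsilon\rfloor+1$. The lower bound is Corollary 1(a) with $T=\lfloor\alpha/(2\varepsilon)\rfloor$. In (b), the lower bounds are Theorem 1 with $h=1$, and the upper bounds are Lemma 5 applied with $\varepsilon/2$. ∎

## Appendix J. Proof of Theorem 4

Put $L=\lfloor3/\varepsilon\rfloor+1$ and $E=L^2$. Then $4\le L\le4/\varepsilon$ and $3/L<\varepsilon$.

A *transcript* is a list, possibly empty, of integer pairs $(a_1,b_1),\dots,(a_r,b_r)$ such that

$$
1\le a_1\le\dots\le a_r\le E,\qquad b_1<\dots<b_r,\qquad 0\le b_i-a_i\le L,
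$$

with $b_i<E$ for $i<r$, and with $(r-1)c\le1$. It is *complete* if it is nonempty and $b_r\ge E$. Pair $i$ represents a sale that raises the cumulative volume to $\min\{b_i,E\}/E$. Its *quote* is $(b_i-a_i)/L$.

A *coded policy* appends, in each period, zero or more pairs whose quotes are at most the current price. It must end with a complete transcript. Its *nominal regret* is computed by valuing each sale at its quote and charging $c$ for each pair. The actual regret is at most the nominal regret. The nominal regret depends only on the path and the final transcript, and not on the dates of the sales.

*Step 1: coding costs at most $3/L$.* Take a policy whose regret is at most $1$ on some set of paths. If it makes $r$ sales on a path, its regret there is at least $(r-1)c$, so $(r-1)c\le1$. Let $K_t$ be its cumulative volume, and put $\hat p_t=\lfloor Lp_t\rfloor/L$.

Set $B_0=0$. If $k_t=0$, set $B_t=B_{t-1}$. Otherwise set

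$$
B_t=\max\big\{B_{t-1},\ \lceil EK_t\rceil+L\hat p_t\big\}.
$$

Append the pair $(\lceil EK_t\rceil,B_t)$ whenever $B_t>B_{t-1}$ and $B_{t-1}<E$. Its quote is $\hat p_t$. There are no more pairs than original sales, and $E\le B_T\le E+L$. This is therefore a coded policy.

Put $k'_t=(B_t-B_{t-1})/E$ and $Z_t=B_t/E-K_t$. If $k_t>0$, then $\hat p_t\le LZ_t$. If $k'_t>0$, then $\hat p_t\ge LZ_t-1/L$. Since $k'_t-k_t=Z_t-Z_{t-1}$,

$$
\sum_t\hat p_t(k'_t-k_t)\ \ge\ L\sum_tZ_t(Z_t-Z_{t-1})-\frac1L\sum_tk'_t\ \ge\ \frac L2Z_T^2-\frac{1+Z_T}L .
$$

The coded sales are the volumes $k'_t$, cut off when their total reaches one. This removes volume $Z_T\in[0,1/L]$ at prices at most one. Rounding the prices loses at most $1/L$. The nominal regret thus exceeds the original regret by at most

$$
\frac1L+\frac{1+Z_T}L+Z_T-\frac L2Z_T^2\le\frac2L+\frac1{L^2}+\frac1{2L}\le\frac3L .
$$

*Step 2: selecting the paths.* Choose $R$ with

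$$
D(\Omega,c)-\varepsilon+3/L<R<D(\Omega,c).
$$

A *position* $(\mathbf h,\Gamma)$ consists of a prefix $\mathbf h$ of a path of $\Omega$ and a transcript $\Gamma$. Define winning positions by backward induction:

- If $|\mathbf h|=T$, the position wins when $\Gamma$ is complete and has nominal regret at most $R$.
- If $|\mathbf h|<T$, it wins when, for every possible next price, appending zero or more pairs with quotes at most that price can produce a winning position.

All other positions lose. The empty position loses, since $R<D(\Omega,c)$.

At a losing position with $|\mathbf h|<T$, some next price makes every response lose, including the response of appending nothing. Repeating this choice with $\Gamma$ unchanged gives a path $\omega=\omega(\mathbf h,\Gamma)\in\Omega$ that extends $\mathbf h$ and has the following property.

(J.1) If $s>|\mathbf h|$, and $\Gamma'$ extends $\Gamma$ by zero or more pairs with quotes at most $\omega_s$, then $(\omega_{1:s},\Gamma')$ loses.

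Fix one such path for each losing position. If $|\mathbf h|=T$, take $\omega=\mathbf h$.

Let $\Delta$ be a nonempty block of pairs such that $\Gamma\Delta$ is a transcript, and let $z$ be its largest quote. If some period $s>|\mathbf h|$ has $\omega_s\ge z$, take the last such $s$ and call $(\omega_{1:s},\Gamma\Delta)$ the *$\Delta$-successor* of $(\mathbf h,\Gamma)$. It loses by (J.1).

Call a position *reachable* if it is obtained from the empty position by taking zero or more successors. Let $\Omega'$ consist of the paths $\omega(\mathbf h,\Gamma)$ of all reachable positions.

*Step 3: these paths form a certificate.* Take any coded policy on $\Omega'$. Suppose its play has arrived at a reachable position $(\mathbf h,\Gamma)$, and continue along $\omega=\omega(\mathbf h,\Gamma)$. If the policy appends no further pair, it ends in a losing position.

Otherwise, let $s$ be the first period with two properties: the block $\Delta$ appended in periods $|\mathbf h|+1,\dots,s$ is nonempty, and all later prices of $\omega$ are below its largest quote $z$. Such a period exists, because $T$ has both properties.

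Let $s'$ be the last period with $\omega_{s'}\ge z$. A pair with quote $z$ was appended no later than $s'$, and $s'\le s$. So $s'$ also has both properties, and $s=s'$. The play has therefore arrived at the $\Delta$-successor, and the argument can be repeated from there.

The history grows each time, so the play ends in a losing position on a path of $\Omega'$. Thus every coded policy has nominal regret above $R$ on some path of $\Omega'$. Selling everything at once has regret at most $1$, so only policies covered by Step 1 matter for $D(\Omega',c)$. It follows that

$$
D(\Omega',c)\ge R-3/L>D(\Omega,c)-\varepsilon .
$$

*Step 4: counting.* A reachable position is determined by its transcript and a division of that transcript into blocks. A transcript has $r\le E$ pairs. There are at most $2^{E+L}$ choices for the set of $b_i$. Given that set, there are at most $\binom{E+r-1}r\le2^{2E}$ choices for the $a_i$, and at most $2^E$ divisions. Hence

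$$
|\Omega'|\le2^{4E+L}\le2^{5L^2}\le2^{80/\varepsilon^2}.
$$

If $c>0$, a transcript has at most $1+1/c$ pairs. Each pair, with a mark showing whether it ends a block, has at most $2E(L+1)$ values. Therefore

$$
|\Omega'|\le\big(2E(L+1)+1\big)^{1+1/c}\le(3L^3)^{1+1/c}\le(6/\varepsilon)^{3+3/c}.
$$

Finally, Theorem 2 with $m=\lfloor1/(1024\varepsilon)\rfloor$ gives the matching lower bound on the supremum. ∎
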